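# The Price of Safety in Safe Policy Improvement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe Policy Improvement (SPI) asks for a policy that, with high probability, loses at most $\zeta$ against the baseline in every state. The known guarantees need very large data sets, and it has been unclear how much of this is unavoidable. We determine, up to logarithmic factors, how often a state-action pair must be visited before a $\zeta$-safe algorithm can exploit it with regret at most $\varepsilon$. Let $H$ be the horizon and normalize values to $[0,1]$. The answer is $H/(\varepsilon\zeta)$ for $\varepsilon/H\le\zeta\le\varepsilon$, and it stops changing with $\zeta$ outside this interval. Safety and improvement are therefore in conflict for every algorithm, and exact safety costs a factor $H$. The whole trade-off is attained by a model-based algorithm that charges a fixed toll for overriding the baseline. The price disappears if the policy may keep one bit of memory and is judged only at the start of an episode. It rises to $H^2$ if the data are independent transitions instead of trajectories.

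## 1 Introduction

An operator who replaces a working controller by one learned from logged data wants two assurances. The new controller should nowhere be much worse than the old one, and it should realize the improvements that the data support. Safe Policy Improvement (SPI) [13,17] addresses the first. Its best-known method, SPIBB [8], changes the baseline only at state-action pairs that were visited more than $N_\wedge$ times.

Scholl et al. [15] exposed several limitations of this line of work. On a benchmark with 25 states, the SPIBB bound is meaningful only for $N_\wedge>10^6$. The assumption by which Soft-SPIBB [12] controls the propagation of uncertainty is false. In experiments, the safest algorithms are not those that perform best on average. This raises the question of which limitations belong to the problem itself.

In this paper we answer it for the amount of data. Let $H=1/(1-\gamma)$ and normalize values to $[0,1]$. We require a loss of at most $\zeta$ against the baseline, and a regret of at most $\varepsilon$ against all policies that SPIBB may return, both in every state. Up to logarithmic factors, the smallest threshold at which this is possible is

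$$N_\wedge\asymp\frac{H}{\varepsilon\,\bar\zeta},\qquad\text{where}\quad\bar\zeta=\min\{\varepsilon,\max\{\zeta,\varepsilon/H\}\}.\tag{1}$$

Our contributions are the following.

- We prove the lower bound in Equation 1 for all algorithms (Theorem 1).
- We introduce Toll-SPIBB, which attains it for all $\zeta$, $\varepsilon$ and $\gamma$ (Theorem 2). The proof replaces the refuted assumption by an inequality that holds in every MDP.
- We identify what the price depends on: it vanishes with one bit of memory (Theorem 3), and it is squared without trajectories (Theorem 4).

**Table 1.** Visits per state-action pair, up to logarithmic factors. The first two rows are matching upper and lower bounds, and the last is an upper bound. For errors in unnormalized returns, multiply each entry by $H^2$.

| Data and policy | $\zeta\ge\varepsilon$ | $\varepsilon/H\le\zeta\le\varepsilon$ | $0\le\zeta\le\varepsilon/H$ |
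|---|---|---|---|
| Trajectories, stationary | $H/\varepsilon^2$ | $H/(\varepsilon\zeta)$ | $H^2/\varepsilon^2$ |
| Independent transitions, stationary | $H/\varepsilon^2$ | $H/\zeta^2$ | $H^3/\varepsilon^2$ |
| Trajectories, one bit of memory | $H/\varepsilon^2$ | $H/\varepsilon^2$ | $H/\varepsilon^2$ |

Section 2 fixes the framework and Section 3 reviews earlier work. Section 4 proves the lower bound, and Section 5 presents and analyzes the algorithm. Section 6 examines the assumptions behind both bounds.

## 2 Mathematical Framework

We consider an unknown Markov Decision Process (MDP) with finite state space $\mathcal S$, finite action space $\mathcal A$, random rewards in $[0,1]$ and discount factor $0\le\gamma<1$. We use the normalized value function $v^\pi=(1-\gamma)V^\pi$. Policies are stationary and possibly stochastic unless stated otherwise.

An *episode* ends after each step with probability $1-\gamma$, independently of everything else. Thus $v^\pi(s)$ is the expected last reward of an episode started in $s$. The data set $\mathcal D$ consists of $n$ independent episodes of a baseline $\pi_b$ from an arbitrary initial distribution. We make no assumption on coverage.

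Let $N_{\mathcal D}(s,a)$ be the total number of visits to $(s,a)$. The policy class of SPIBB is

$$\Pi_b=\{\pi:\ \pi(a|s)=\pi_b(a|s)\text{ whenever }N_{\mathcal D}(s,a)\le N_\wedge\}.$$

**Definition 1.** Let $\zeta\ge0$ and $0<\varepsilon\le1$. A policy $\pi$ is *$\zeta$-safe* if $v^\pi(s)\ge v^{\pi_b}(s)-\zeta$ for all $s$. It is *$\varepsilon$-optimal* if $v^\pi(s)\ge v^{\pi'}(s)-\varepsilon$ for all $s$ and all $\pi'\in\Pi_b$.

Both properties are needed, since returning $\pi_b$ is always safe. We call $0$-safety *exact safety*. An $\varepsilon$-optimal policy is $\varepsilon$-safe because $\pi_b\in\Pi_b$, so all values $\zeta\ge\varepsilon$ define the same problem.

We use Bernstein's inequality [3] in the following form. If independent centered variables are bounded in absolute value by $b$ and have total variance at most $\nu$, then their sum $S$ satisfies

$$\mathbb P\big(|S|>\sqrt{2\nu L}+bL\big)\le2e^{-L}\qquad\text{for all }L>0.\tag{2}$$

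**Lemma 1.** *Let $N$ be the number of visits to a pair in a fixed number of episodes, and let $\mu=\mathbb EN$. Suppose that a visit is followed by another one in the same episode with probability $q\le1-1/h$, where $h\ge1$. Then each of the events $N\ge3\mu+3hL$ and $N\le\mu/3-hL$ has probability at most $e^{-L}$. One can always take $h=H$.*

*Proof.* The count $C$ of a single episode satisfies $\mathbb P(C\ge j)=\mathbb P(C\ge1)q^{j-1}$ for $j\ge1$. Hence, for $|u|\le1/(2h)$,

$$\mathbb E(1+u)^C=1+\frac{u\,\mathbb EC}{1-qu/(1-q)}.$$

Take $u=\pm1/(2h)$ and use $\log(1+\frac1{2h})\ge\frac1{3h}$ and $\log(1-\frac1{2h})\ge-\frac1h$. This gives $\mathbb Ee^{N/(3h)}\le e^{\mu/h}$ and $\mathbb Ee^{-N/h}\le e^{-\mu/(3h)}$. Markov's inequality completes the proof. ∎

## 3 Related Work

### 3.1 Taxonomy

Scholl et al. [15] separate algorithms that lower the value of uncertain actions from algorithms that restrict the set of policies. Toll-SPIBB restricts the policies and adds a penalty of a different kind: it charges for disagreeing with the baseline, regardless of the uncertainty of the action. Such a charge appears in the Lazy-MDPs of Jacq et al. [6], where it serves interpretability. Measuring uncertainty relative to the baseline is also the idea behind robust baseline regret [13] and relative pessimism [5].

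### 3.2 SPIBB and its Successors

In our normalization, Laroche et al. [8] state the threshold $32H^2\zeta^{-2}\log(2|\mathcal S||\mathcal A|2^{|\mathcal S|}/\delta)$. Wienhöft et al. [18] replace the logarithm by $\log(8|\mathcal S|^2|\mathcal A|^2/\delta)$ and sharpen the bound further by numerical means. Recent work [19] describes their bounds as the tightest known. Sharma et al. [16] obtain the same dependence on $H$ and $\zeta$ with a model on the frequently visited states, a construction that we adapt.

These thresholds diverge as $\zeta\to0$. Equation 1 improves them by a factor $H$ when $\varepsilon=\zeta$, and by more when $\varepsilon>\zeta$. At a threshold of their order, it gives exact safety together with a regret of the size of their loss.

Safety in every state is the form in which Nadjahi et al. [12] and Scholl et al. [15] state their theorems. The multi-step theorem of [12] assumes that the expected uncertainty of the next pair is less than $1/\gamma$ times that of the current one. This was refuted in [15], and the repair given there confines the policy to be advantageous with respect to estimated action values of the baseline.

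### 3.3 Sample Complexity without Statewise Safety

Without a safety requirement, the optimal rate with independent transitions is $H/\varepsilon^2$ per pair [1,2,10]; see [11] for offline data. We use two tools from this literature, the total variance bound of Azar et al. [2] and the leave-one-out argument of Agarwal et al. [1]. Cheikhi and Russo [4] show asymptotically that differences of values can be much easier to estimate than values. A trade-off of product form between two regrets is known for online bandits [9], where it comes from exploration.

## 4 Limitations of Every Safe Algorithm

Our hard instance is a ladder whose rungs become slightly better towards the top. The data show clearly that the top is much better than the bottom, but they cannot order neighboring rungs. A policy that climbs has a highest rung at which it does so, and there it cannot be certified. The argument resembles the unraveling of the centipede game [14].

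It also covers history-dependent policies. We call such a policy *$\zeta$-safe after every history* if, after each history that has positive probability under it and ends in a state $s$, its continuation value is at least $v^{\pi_b}(s)-\zeta$. Every stationary $\zeta$-safe policy has this property.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $H\ge400$, $|\mathcal S|\ge H+2$, $|\mathcal A|\ge2$, $0\le\zeta\le\varepsilon\le c$ and $0<\delta\le1/10$. Suppose that an algorithm, for every MDP, known baseline, initial distribution and $n$, returns with probability at least $1-\delta$ a policy that is $\varepsilon$-optimal and $\zeta$-safe after every history. Then*

$$N_\wedge\ge c\,\frac{H}{\varepsilon\bar\zeta}\cdot\frac{\log^2(1/\delta)}{\log(H/\delta)}.$$

*This holds even if $\varepsilon$-optimality is required only on average over the initial distribution.*

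*Proof.* **The ladder.** Set

$$d=\max\{\zeta,400\varepsilon/H\},\qquad K=\lceil320\varepsilon/d\rceil,\qquad\ell_i=\tfrac12+id.$$

Then $d\le\varepsilon$, $d\le400\bar\zeta$, $K\le H-1$ and $(K+1)d\le322\varepsilon$. Draw $\omega$ uniformly from $\{-1,1\}^K$ and put $z_i=\ell_i+48d\,\omega_i$. For small $c$, all $z_i$ lie in $[1/4,3/4]$.

The MDP has rungs $1,\dots,K$ and three absorbing states: $K+1$, *win* and *lose*. The reward per step is $\ell_i$ in state $i\le K+1$, one in *win* and zero in *lose*. There are two actions, *climb* and *exit*. On a rung, the chosen action takes effect with probability $K/(H-1)$, and otherwise the state is unchanged. When it takes effect on rung $i$, *climb* leads to $i+1$, while *exit* leads to *win* with probability $z_i$ and to *lose* otherwise.

The baseline plays both actions with probability $1/2$, and episodes start on a uniformly chosen rung. Any further states are absorbing and unreachable. Any further actions copy *exit* and are not played by the baseline.

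Under every policy, a stay on a rung has mean length $h=H/(K+1)$. With probability $p=K/(K+1)$, an action takes effect before the episode ends.

Consider a policy after a history that has just arrived on a rung. Let $T\le K+1$ be the highest state it reaches, and let $\nu_i$ be the probability that it exits from rung $i$. Neither $\nu$ nor the law of $T$ depends on $\omega$, and the continuation value is

$$\mathbb E\ell_T+48d\sum_i\nu_i\omega_i.\tag{3}$$

Call such a history *bold* if it has positive probability and the policy then reaches the next higher state with probability greater than $3/4$.

**Small regret requires a bold history.** Without a bold history, a policy started on rung $i$ has $\mathbb ET\le i+3$. Its value is then at most $\ell_i+51d$. Always climbing has value at least $\ell_i+(K+1-i)d/e$, since $p^K\ge1/e$. The average difference over $i$ is at least $Kd/6-51d\ge2\varepsilon$.

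Set $L'=\log(40K)$, $m=\lceil6N_\wedge/h+6L'\rceil$ and $n=Km$. On every rung, both actions have expected count at least $mh/2$. By Lemma 1, all these $2K$ counts exceed $N_\wedge$ with probability at least $0.95$. In that case, the policy that climbs on all rungs and follows $\pi_b$ elsewhere belongs to $\Pi_b$. Hence the output has a bold history with probability at least $0.85$.

**A bold history is risky.** Fix a policy with a bold history, and take one on the highest possible rung $j$. Let $w_i$ be the difference between its exit probabilities $\nu_i$ and those of the baseline started on rung $j$. Then $w_i=0$ for $i<j$, and

$$w_j\le(p-\tfrac34)-\tfrac p2\le-\tfrac14.$$

By the maximality of $j$, we have $\mathbb P(T\ge j+k)\le(3/4)^{k-1}$ for $k\ge1$. Therefore

$$\mathbb ET\le j+4\qquad\text{and}\qquad\sum_{i\ge j+9}|w_i|\le(3/4)^8+2^{-9}\le\tfrac18.$$

Suppose that $\omega_j=1$ and $\sum_{j<i\le j+8}w_i\omega_i\le0$. By Equation 3, the continuation value minus $v^{\pi_b}(j)$ is then at most

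$$4d+48d\left(-\tfrac14+\tfrac18\right)=-2d<-\zeta.$$

So the policy is unsafe on a set of $\omega$ that is determined by at most nine coordinates. By symmetry, this set has prior probability at least $1/4$.

**The data cannot exclude this set.** The likelihood factorizes over the rungs. Given $\mathcal D$, the $\omega_i$ are thus independent, with log-odds $\Lambda_i$ determined by the exits from rung $i$.

Put $b=384d$. Given $\omega$, the variable $\Lambda_i$ is a sum of $n$ independent terms, one per episode. An episode exits from rung $i$ with probability at most $1/K$. If it does, its term has absolute value at most $b$, and the absolute value of its conditional mean is a Kullback–Leibler divergence of at most $\frac{16}3(96d)^2\le b^2$. Otherwise the term is zero. By Equation 2, with probability at least $0.95$,

$$\max_i|\Lambda_i|\le mb^2+\sqrt{2mb^2L'}+2bL'.\tag{4}$$

Let $t=\log(1/\delta)/45$ and $\chi=t^2/(8(t+L'))$. We have $t\ge1/20$, and $bL'=O(\varepsilon)$ uniformly in $K$. For small $c$, it follows that $bL'\le t/8$ and $7L'b^2\le\chi/2$.

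Assume that $mb^2\le\chi$. Then the right side of Equation 4 is at most $t$. With probability at least $0.8$, the output therefore has a bold history while both values of every $\omega_i$ have posterior probability at least $e^{-t}/2$. This event is determined by the data and the randomness of the algorithm. Conditioning on both shows that the output is unsafe with probability at least

$$0.8\cdot\tfrac14e^{-9t}=0.2\,\delta^{1/5}>\delta,$$

which is a contradiction.

Hence $mb^2>\chi$. Since $m\le6N_\wedge/h+7L'$, we obtain

$$N_\wedge\ge\frac{h\chi}{12b^2}=\frac{H\chi}{12\cdot384^2\,(K+1)d\cdot d}.$$

The bounds $(K+1)d\le322\varepsilon$ and $d\le400\bar\zeta$ give the claim. ∎

## 5 Toll-SPIBB

We now show that Theorem 1 is tight. At the threshold in Equation 1, the standard bound on the error of a value estimate is $\sqrt{H/N_\wedge}\approx\sqrt{\varepsilon\bar\zeta}$. This can be far larger than the permitted loss, so the analysis must show that most of the error cancels against that of the baseline.

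### 5.1 Preliminaries

Fix a set $U$ of state-action pairs. Pairs $x,x'\in U$ are *siblings*, written $x\sim x'$, if they have the same state.

A *segment* starts with a visit to $x\in U$ and follows the baseline until the next visit to $U$ or the end of the episode. Its outcome $Y$ is the next pair in the first case and the last reward in the second. Let $P(x,y)=\mathbb P_x(Y=y)$ for $y\in U$, and let $r(x)=\mathbb E_x[Y;\,Y\notin U]$. The rows of $P$ sum to at most $\gamma$.

**Definition 2.** A *rule* is a map $f:U\to U$ with $f(x)\sim x$. Its policy $\pi_f$ draws a proposal $a\sim\pi_b(\cdot|s)$. It plays the action of $f(s,a)$ if $(s,a)\in U$, and plays $a$ otherwise. A proposal $x$ with $f(x)\ne x$ is *overridden*.

The policy $\pi_f$ is stationary, and the identity rule $\mathrm{id}$ gives the baseline. Under $\pi_f$, the successive proposals in $U$ form a terminating Markov chain with $X_{t+1}\sim P(f(X_t),\cdot)$. For $g:U\to\mathbb R$, define

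$$G^fg(x)=\mathbb E_x\sum_tg(f(X_t)),\qquad D^f(x)=\mathbb E_x\sum_t\mathbf 1\{f(X_t)\ne X_t\},\qquad v^f=G^fr.$$

Then $D^f\le G^f1\le H$ and $0\le v^f\le1$. For all $g$ and $\psi$, telescoping gives

$$G^fg(x)-\psi(x)=\mathbb E_x\sum_t\big[(g+P\psi)(f(X_t))-\psi(X_t)\big].\tag{5}$$

All policies $\pi_f$ coincide until the first proposal in $U$. Hence, for $u\ge0$, an inequality $v^f\ge v^{f'}-u$ on $U$ implies $v^{\pi_f}\ge v^{\pi_{f'}}-u$ on $\mathcal S$. Moreover, a policy that agrees with $\pi_b$ outside $U$ only redistributes probability among siblings, so it is given by a randomized rule. Since finite MDPs have optimal deterministic policies, it is dominated by some $\pi_f$. It therefore suffices to compare rules on $U$.

For a toll $\lambda>0$, define

$$J^f=v^f-\lambda D^f,\qquad(\mathcal MQ)(x)=\max_{x'\sim x}\big[Q(x')-\lambda\mathbf 1\{x'\ne x\}\big].$$

The Bellman equations $Q=r+PW$, $W=\mathcal MQ$ have a unique solution. It takes values in $[0,1]$, and $W=\max_fJ^f$.

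### 5.2 Algorithm

Toll-SPIBB has the hyper-parameters $N_\wedge$ and $\lambda=\varepsilon/(2H)$.

1. Take disjoint sets $\mathcal D_1,\mathcal D_2$ of $\lfloor n/2\rfloor$ episodes each, with counts $N_1,N_2$. Set $U=\{x:N_1(x)\ge N_\wedge/20\}$ and $m(x)=\lceil N_1(x)/10\rceil$.
2. For each $x\in U$, estimate $\hat P(x,\cdot)$ and $\hat r(x)$ by averaging over the first $m(x)$ segments from $x$ in $\mathcal D_2$. Return $\pi_b$ if $U$ is empty, if there are too few segments, or if a row of $\hat P$ sums to one.
3. Solve $\hat Q=\hat r+\hat P\hat W$, $\hat W=\mathcal M\hat Q$. Let $\hat f(x)$ attain the maximum in $(\mathcal M\hat Q)(x)$, and return $\pi_{\hat f}$.

The algorithm solves a single finite MDP. It does not take $\zeta$ as an input, and it needs the baseline only to draw proposals after deployment.

### 5.3 Safety Guarantee

**Theorem 2.** *Let $\zeta\ge0$, $0<\varepsilon\le1$ and $0<\delta<1$, and set*

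$$L=\log\frac{10^6|\mathcal S||\mathcal A|^2H^3}{\varepsilon^2\delta},\qquad N_0=\frac{10^5HL}{\varepsilon\bar\zeta}.$$

*If $N_\wedge\ge200N_0$, then for every MDP, baseline, initial distribution and $n$, Toll-SPIBB returns a $\zeta$-safe and $\varepsilon$-optimal policy with probability at least $1-\delta$.*

We first remove the randomness of the counts. Let $\mu(x)=\mathbb EN_1(x)=\mathbb EN_2(x)$. By Lemma 1, except with probability $5|\mathcal S||\mathcal A|e^{-L}$, all pairs satisfy

$$\mu/3-HL\le N_i\le3\mu+3HL\qquad(i=1,2),$$

and a leftover episode visits no pair more than $6HL$ times. Then $N_{\mathcal D}\le10N_1+18HL\le N_\wedge$ outside $U$, so every policy in $\Pi_b$ agrees with $\pi_b$ there. On $U$ we have $N_1\ge10N_0\ge10^6HL$, which gives $N_2\ge m$ and

$$m\ge N_0,\qquad N_0\le\mu\le40m.\tag{6}$$

From now on, we condition on a set $\mathcal D_1$ for which Equation 6 holds. By the Markov property, $\mathcal D_2$ can be generated by drawing in advance an infinite list of independent segments for each $x\in U$, and using the next entry at each visit to $x$. We analyze the estimates built from the first $m(x)$ entries of these lists. They equal the estimates of the algorithm whenever $N_2\ge m$.

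Let $\Delta=\hat W-W$. We split the error of the model as

$$\rho=\hat Q-r-P\hat W=\xi+\eta,\qquad\xi=\hat r-r+(\hat P-P)W,\qquad\eta=(\hat P-P)\Delta.$$

For $Y\notin U$ put $W(Y)=Y$, and let $\sigma^2(x)=\operatorname{Var}_xW(Y)$. Then $\xi(x)$ is the mean of $m(x)$ independent centered variables in $[-1,1]$ with variance $\sigma^2(x)$, and these variables are independent across pairs.

The pair $(\hat Q,\hat W)$ solves the Bellman equations with the true kernel $P$ and the reward $r+\rho$. Thus

$$\hat W=J^{\hat f}+G^{\hat f}\rho\ge J^f+G^f\rho\qquad\text{for every rule }f.\tag{7}$$

Finally, let $I^f=W-J^f\in[0,2]$ and $\alpha=\sqrt{HL/N_0}\le\varepsilon/300$. The theorem rests on two lemmas, which we prove afterwards. The first bounds absolute errors.

**Lemma 2.** *Every rule satisfies $G^f\sigma^2\le5$. Except with probability $|\mathcal S||\mathcal A|(5+2N_0/L)e^{-L}$, all rows of $\hat P$ sum to less than one and every rule satisfies*

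$$G^f|\rho|\le8\alpha,\qquad G^f|\eta|\le\alpha I^f+37\alpha^2.$$

*In particular, $\|\Delta\|_\infty\le8\alpha$ and $I^{\hat f}\le16\alpha$.*

The second is the main step. It says that the leading error, measured relative to the baseline, is covered by half of the toll up to a small remainder.

**Lemma 3.** *Except with probability $2|\mathcal S||\mathcal A|^2e^{-L}$, all rules simultaneously satisfy*

$$|G^f\xi-G^{\mathrm{id}}\xi|\le\frac{\bar\zeta}5+\frac\lambda2D^f.$$

*Proof of Theorem 2.* Since $N_0/L\le10^5H^2/\varepsilon^2$, the exceptional events have total probability at most $\delta/2$. We work outside them.

For every rule $f$, Lemma 2 gives

$$v^{\hat f}\ge J^{\hat f}\ge W-16\alpha\ge v^f-\lambda H-16\alpha\ge v^f-\varepsilon.$$

So the output is $\varepsilon$-optimal.

For safety, let $B=J^{\hat f}-J^{\mathrm{id}}$, so that $I^{\mathrm{id}}=I^{\hat f}+B$. Equation 7 and the two lemmas give

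$$B\ge G^{\mathrm{id}}\rho-G^{\hat f}\rho\ge-\frac{\bar\zeta}5-\frac\lambda2D^{\hat f}-\alpha(2I^{\hat f}+B)-74\alpha^2.$$

Using $I^{\hat f}\le16\alpha$ and $106\alpha^2\le\bar\zeta/20$, we obtain $(1+\alpha)B\ge-\bar\zeta/4-\frac\lambda2D^{\hat f}$. The right side is negative, so it is also a lower bound for $B$. Therefore

$$v^{\hat f}-v^{\mathrm{id}}=B+\lambda D^{\hat f}\ge\frac\lambda2D^{\hat f}-\frac{\bar\zeta}4.\tag{8}$$

If $\zeta>\varepsilon/H$, then $\bar\zeta\le\zeta$ and the output is $\zeta$-safe.

If $\zeta\le\varepsilon/H$, then $\bar\zeta=2\lambda$. At every overridden pair we have $D^{\hat f}\ge1$, so Equation 8 gives $v^{\hat f}\ge v^{\mathrm{id}}$ there. The output coincides with the baseline until such a pair is first proposed. It is therefore exactly safe in every state. ∎

*Proof of Lemma 2.* **Total variance.** Along the chain of a rule $f$, define the gaps

$$A_t=W(X_t)-Q(f(X_t))+\lambda\mathbf 1\{f(X_t)\ne X_t\}\ge0.$$

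Equation 5 gives $\mathbb E_x\sum_tA_t=I^f(x)$. Let $r_2(x)=\mathbb E_x[Y^2;\,Y\notin U]\le r(x)$, so that $\sigma^2=r_2+P(W^2)-Q^2$. Equation 5 with $g=r_2$ and $\psi=W^2$ yields

$$G^f\sigma^2=G^fr_2-W^2+\mathbb E\sum_t\big[W(X_t)^2-Q(f(X_t))^2\big]\le1+2I^f\le5.$$

**Concentration.** A row of $\hat P$ sums to one with probability at most $\gamma^{N_0}\le e^{-L}$. We exclude this for all rows. By Equation 2, except with probability $2|U|e^{-L}$, we have $|\xi|\le\sigma\sqrt{2L/N_0}+L/N_0$ on $U$. The Cauchy–Schwarz inequality then gives

$$G^f|\xi|\le\sqrt{10}\,\alpha+\alpha^2\le4\alpha.\tag{9}$$

For $\eta$ we follow the leave-one-out method of [1]. Given $x\in U$ and $q\in[0,1]$, change the empirical model so that $x$ terminates with reward $q$. Let $\hat W^{x,q}\in[0,1]^U$ be the limit of value iteration from zero in this model. It is independent of the segments from $x$. By induction over the iterations, it is 1-Lipschitz in $q$ for the maximum norm. By uniqueness of the fixed point, $\hat W=\hat W^{x,\hat Q(x)}$.

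For every $x$ and every multiple $q\in[0,1]$ of $L/N_0$, apply Equation 2 to $(\hat P-P)(\hat W^{x,q}-W)(x)$, conditionally on the other lists. Then round $\hat Q(x)$ to such a multiple. Except with probability $2|U|(N_0/L+1)e^{-L}$, this gives

$$|\eta|\le\sigma_\Delta\sqrt{2L/N_0}+5L/N_0,\qquad\text{where}\quad\sigma_\Delta^2=P(\Delta^2)-(P\Delta)^2.$$

Here $2L/N_0$ comes from Equation 2 and at most $3L/N_0$ from the rounding. Consequently,

$$G^f|\eta|\le\alpha\sqrt{2G^f\sigma_\Delta^2}+5\alpha^2.\tag{10}$$

**Closing the bound.** Let $\beta=\max_{f,x}G^f|\rho|(x)$. Equation 7 gives $\|\Delta\|_\infty\le\beta$ and $I^{\hat f}\le2\beta$. Define $\hat A_t\ge0$ like $A_t$, using $\hat W$ and $\hat Q$. Then

$$\mathbb E\sum_t\hat A_t=\hat W-J^f-G^f\rho\le I^f+2\beta,$$

$$\Delta(X_t)-P\Delta(f(X_t))=\hat A_t-A_t+\rho(f(X_t)).$$

Equation 5 with $g=0$ and $\psi=\Delta^2$ therefore yields

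$$G^f\sigma_\Delta^2\le\mathbb E\sum_t\big[\Delta(X_t)^2-(P\Delta)(f(X_t))^2\big]\le2\beta(2I^f+3\beta).\tag{11}$$

Since $I^f\le2$, Equations 9–11 imply $\beta\le4\alpha+\alpha(2+4\beta)+5\alpha^2$. As $\alpha\le1/300$, it follows that $\beta\le8\alpha$. Now Equation 11 gives $2G^f\sigma_\Delta^2\le(I^f+32\alpha)^2$, and Equation 10 gives the bound on $G^f|\eta|$. ∎

*Proof of Lemma 3.* There are too many rules for a union bound. Instead, we construct one function $\phi$ that is close to $G^f\xi$ for all $f$.

**Conservation of visits.** Let $\kappa\in[0,1]^U$. Run the baseline chain $P$ from $x$ and count the initial visit. At every later arrival at a pair $y$, stop with probability $\kappa(y)$, and otherwise count the visit and continue. We use three vectors of expected counts, indexed by $U$:

- $O_x$ counts all visits;
- $Z_x$ counts the visits before the first return to $x$;
- $F_{x,x'}$ counts the visits before the first arrival at a sibling $x'\ne x$.

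By the Markov property, $O_x$ is a positive multiple of $Z_x$. With $k(x,x')=1/\mu(x)+1/\mu(x')$, we claim that

$$Z_x\le\frac{\mu}{\mu(x)},\qquad F_{x,x'}\le k(x,x')\,\mu(x)\,Z_x\le k(x,x')\,\mu.\tag{12}$$

In the data, the excursions that follow different visits to $x$ are disjoint. This gives $\mu(x)Z_x\le\mu$ for $\kappa=0$, and stopping only decreases $Z_x$.

For the second claim, note that the baseline draws a fresh action whenever it enters the common state of $x$ and $x'$. The two pairs are drawn with odds $\mu(x):\mu(x')$. So the chain returns to $x$ before reaching $x'$ with probability at most $\mu(x)/(\mu(x)+\mu(x'))$. The expected number of excursions from $x$ that begin before $x'$ is reached is thus at most $k(x,x')\mu(x)$. Each contributes at most $Z_x$, which proves Equation 12.

**The choice of $\kappa$.** Set

$$\theta=\bar\zeta/100,\qquad\tau=25L/\theta^2,\qquad e(x)=\langle Z_x,\sigma^2\rangle.$$

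The vector $e$ depends continuously on $\kappa$. By Brouwer's theorem, the map that sends $\kappa$ to $\kappa+e-\tau/\mu$, clipped to $[0,1]$ in each coordinate, has a fixed point. We fix one. It does not depend on the segments, and it satisfies

$$\kappa(x)>0\ \Rightarrow\ e(x)\ge\frac\tau{\mu(x)},\qquad\quad\kappa(x)<1\ \Rightarrow\ e(x)\le\frac\tau{\mu(x)}.\tag{13}$$

For distinct siblings, let $w_{x,x'}=O_{x'}-(1-\kappa(x))O_x$. Splitting each chain at its first arrival at the other pair gives

$$O_{x'}\le F_{x',x}+(1-\kappa(x))O_x,\qquad O_x\le F_{x,x'}+O_{x'}.$$

Hence $-(1-\kappa(x))F_{x,x'}\le w_{x,x'}\le F_{x',x}$. Writing $w^-$ for the negative part, Equations 12 and 13 imply

$$|w_{x,x'}|\le k(x,x')\,\mu,\qquad\langle w_{x,x'}^-,\sigma^2\rangle\le\tau\,k(x,x').\tag{14}$$

**Concentration.** Let $w$ be a fixed vector with $|w|\le k\mu$ for some number $k$. By Equation 6, $\langle w,\xi\rangle$ is a sum of independent centered terms that are bounded by $40k$ and have total variance at most $40k\langle|w|,\sigma^2\rangle$. Except with probability $2e^{-L}$, Equation 2 gives

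$$|\langle w,\xi\rangle|\le\sqrt{80kL\langle|w|,\sigma^2\rangle}+40kL\le\theta\big(\langle|w|,\sigma^2\rangle+\tau k\big).\tag{15}$$

We apply this to all $Z_x$ with $k=1/\mu(x)$, and to all $w_{x,x'}$ with $k=k(x,x')$. These are at most $|\mathcal S||\mathcal A|^2$ vectors. The rest of the proof is deterministic.

**The potential.** Fix a sign and define

$$g=\pm\xi-2\theta\sigma^2,\qquad\psi(x)=(1-\kappa(x))\langle O_x,g\rangle,\qquad\phi(x)=(1-\kappa(x))\langle O_x,\xi\rangle.$$

Then $\psi\le\pm\phi$, and conditioning on the first step shows that $(g+P\psi)(x)=\langle O_x,g\rangle$. We now bound the summands of Equation 5.

If the proposal $x$ is kept, the summand is $\kappa(x)\langle O_x,g\rangle$. When $\kappa(x)>0$, Equations 13 and 15 give $|\langle Z_x,\xi\rangle|\le2\theta e(x)$, and hence $\langle O_x,g\rangle\le0$. So this summand is never positive.

If $x$ is overridden by $x'$, the summand is $\langle w,g\rangle$ with $w=w_{x,x'}$. Write $k=k(x,x')\le2/N_0$. Equations 14 and 15 give

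$$\langle w,g\rangle\le2\theta\langle|w|-w,\sigma^2\rangle+\theta\tau k=4\theta\langle w^-,\sigma^2\rangle+\theta\tau k\le\frac{10\theta\tau}{N_0}=\frac\lambda2.$$

Equation 5 now yields $G^fg\le\psi+\frac\lambda2D^f$ for every rule. Using $G^f\sigma^2\le5$ and both signs, we obtain

$$|G^f\xi-\phi|\le10\theta+\frac\lambda2D^f.$$

Apply this to $f$ and to $\mathrm{id}$, for which $D^{\mathrm{id}}=0$, and use $20\theta=\bar\zeta/5$. ∎

Equation 12 takes the place of the assumption refuted in [15]. A frequently visited pair may lead to many rare ones, each of them very uncertain. However, the influence of one override on each rare pair is bounded in proportion to the expected count of that pair, so their errors average out.

## 6 Critical Discussion of the Bounds

Theorems 1 and 2 establish Equation 1. In the range of Theorem 1, they match up to an absolute constant as soon as $\delta\le\varepsilon/(|\mathcal S||\mathcal A|H)$. We now vary the two assumptions on which this rate depends, and then discuss its practical reach.

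**Memory.** On the ladder, climbing to the top is clearly better than the baseline when judged from the bottom. Only the last few steps cannot be certified. A policy that remembers having committed itself avoids this difficulty in every MDP.

**Theorem 3.** *Let $N_\wedge\ge2\cdot10^7HL/\varepsilon^2$. There is an algorithm that returns a policy with one bit of memory, initially zero, which with probability at least $1-\delta$ is exactly safe and $\varepsilon$-optimal from every starting state.*

*Proof.* Run Toll-SPIBB and use the analysis of Section 5 with $\zeta=\varepsilon$. Let $\hat v$ solve $\hat v=\hat r+\hat P\hat v$. Lemma 2 also holds if every pair is declared to be its own only sibling, and it then gives $\|\hat v-v^{\mathrm{id}}\|_\infty\le8\alpha$. This adds at most $\delta/2$ to the failure probability $\delta/2$ from the proof of Theorem 2.

The policy follows the baseline until a pair in $U^+=\{x:\hat W(x)\ge\hat v(x)+16\alpha\}$ is proposed. It then sets its bit and applies $\hat f$ to this and all later proposals.

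On $U^+$ we have $v^{\hat f}\ge\hat W-8\alpha\ge v^{\mathrm{id}}$, so the policy is exactly safe from every starting state. Its value on $U^+$ is $v^{\hat f}$, which is $\varepsilon$-optimal. On $U\setminus U^+$, with the bit unset, its value is at least

$$v^{\mathrm{id}}\ge\hat W-24\alpha\ge W-32\alpha\ge v^f-\varepsilon$$

for every rule $f$. ∎

By Theorem 1, memory does not help if safety must hold after every history. The extra factor $\varepsilon/\bar\zeta$ is thus the price of ensuring that, at every moment, handing control back to the baseline would gain at most $\zeta$.

**Independent transitions.** Visit counts alone do not determine what can be certified. Suppose that the data consist of $N$ independent transitions from every pair, that $\pi_b$ is known, and that $\varepsilon$-optimality refers to all policies.

**Theorem 4.** *In this model, $N\ge10^5HL/\bar\zeta^2$ suffices to return a stationary $\zeta$-safe and $\varepsilon$-optimal policy with probability at least $1-\delta$. Conversely, for a sufficiently small absolute constant $c>0$, for $H,\zeta,\varepsilon,\delta$ as in Theorem 1, and for $|\mathcal A|=2$ and $|\mathcal S|\ge2H+1$, every such algorithm needs*

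$$N\ge c\,\frac H{\bar\zeta^2}\cdot\frac{\log^2(1/\delta)}{\log(H/\delta)}.$$

*Proof.* For the upper bound, take $U=\mathcal S\times\mathcal A$. Turn each transition into a segment by simulating the termination and the next proposal, and run steps 2 and 3 with $m=N$. The proof of Lemma 2 uses only independent segments, $m\ge N_0$, $\lambda H\le1$ and $\alpha\le1/300$. It therefore applies with $N_0=10^5HL/\bar\zeta^2$, for which $\alpha\le\bar\zeta/300$ and the failure probability is at most $\delta$. Optimality follows as before. From $J^{\hat f}\ge W-16\alpha\ge v^{\mathrm{id}}-16\alpha$ we get $v^{\hat f}-v^{\mathrm{id}}\ge\lambda D^{\hat f}-16\alpha$. This implies Equation 8 and hence safety.

For the lower bound, let *exit* on rung $i$ lead to a waiting state with reward $\ell_i$. Under both actions, this state is left with probability $1/(H-1)$ per step. It then leads to *win* with probability $\ell_i+96d\,\omega_i$ and to *lose* otherwise. The state is left before the episode ends with probability $1/2$, so its value is $z_i$ and Equation 3 is unchanged.

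Only transitions that leave this state carry information on $\omega_i$, and their expected number is $m=2N/(H-1)$. The proof of Theorem 1 now applies with this $m$ and with $b=768d$, and no condition on the counts is needed. It gives $mb^2>\chi$, and $d\le400\bar\zeta$ completes the proof. ∎

**Practical reach.** We did not optimize the constants. On a benchmark as small as those in [15], the threshold of Theorem 2 is numerically larger than the published ones, so the result describes scaling and is not a recommendation for hyper-parameters. Theorem 1 concerns the loss in the worst state, whereas the experiments of [15] measure it at the initial state. We also assume independent episodes. Longer episodes can be cut at geometric times, with the counts taken after cutting, but a single long trajectory is not covered.

## 7 Conclusion

We determined the count threshold of safe policy improvement up to logarithmic factors. Between $\zeta=\varepsilon/H$ and $\zeta=\varepsilon$, the product of threshold, regret and permitted loss is of order $H$, and a fixed toll on overriding the baseline attains this. The dependence $H^2/\zeta^2$ of the existing guarantees is therefore not inherent, and a loss of zero is possible at a finite threshold. The conflict between safety and improvement, however, is inherent for every policy that must remain safe after every history.

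The most useful next steps appear to be tolls that adapt to estimated variances, with constants small enough for applications, and an extension to a single trajectory.
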